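# A SHORT PROOF OF THE PÖTSCHER–PRUCHA UNIFORM LAWS OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

**Summary.** Pötscher and Prucha [11] proved two generic uniform strong laws of large numbers on compact metric parameter spaces: a basic law, and an extension of Hoadley's law by truncation. Both assume laws of large numbers for local suprema and infima, together with a smoothness condition, and the second also assumes a negligible truncation error. We derive both results in full from one short argument. The assumed laws of large numbers, which usually enter only at the end of such proofs, are also used to bound the expected width of the brackets. This removes Hölder's inequality, the distinction between exponents, and the uniform convergence theorem for expectations from the proof. It also shows that the uniform integrability hypotheses can be deleted from both theorems.

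**Key words:** Uniform laws of large numbers, bracketing, first moment continuity, truncation.

## 1. INTRODUCTION

A uniform law of large numbers (ULLN) is the usual link between the sample objective function of a nonlinear estimator and its population counterpart. For a data process $(z_t)$ and functions $q_t(z,\theta)$, it asserts that $n^{-1}\sum_{t=1}^n[q_t(z_t,\theta)-\mathrm Eq_t(z_t,\theta)]$ tends to zero uniformly in $\theta$. A generic ULLN takes ordinary laws of large numbers (LLNs) as hypotheses, and so is not tied to one form of dependence. Such results were given by Andrews [1] and Pötscher and Prucha [9]. Theorem 1 of Pötscher and Prucha [11] unifies the Lipschitz-type condition of [1] with the almost sure equicontinuity condition of Hoadley [5]. Theorem 2 of [11] requires Hoadley's condition only after truncation.

These results follow the method of Wald [12]; see also Jennrich [6] and, for bracketing in general, Blum [3] and DeHardt [4]. On a small ball one encloses $q_t$ between its infimum and supremum, shows that this bracket has small average expected width, and then covers the parameter space by finitely many balls. The bound on the expected width, known as first moment continuity, is where the work lies. It is immediate under the nonrandom modulus of [1]. In the generality of [11] it is obtained from two applications of Hölder's inequality, with separate treatment of the extreme exponents, and from Hoadley's Theorem A3 on uniformly integrable families. Two further lemmas then remove the truncation.

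A second line of work, represented by Newey [8], Andrews [2] and Pötscher and Prucha [10], combines pointwise convergence with stochastic equicontinuity. To verify the latter from continuity of the individual summands, one again uses a Lipschitz-type or a domination condition. Pointwise LLNs also cannot simply replace the local ones in the theorems of [11], as Section 5 shows.

Our proof bounds the expected width without integrating it. The smoothness condition makes the average width $D_n$ small with probability at least $1/4$. The assumed LLNs make $D_n$ close to $\mathrm ED_n$ with probability tending to one. For large $n$ both happen at some sample point, and therefore the constant $\mathrm ED_n$ is small. The truncation error is then simply added to the bracket.

The covering argument is Wald's, and the truncation and its hypotheses are those of [11]. Locating the mean of a concentrated variable by an event of fixed positive probability is a familiar device, used for instance to compare means and medians; see Ledoux [7, Chapter 1]. The closest idea we know in the ULLN literature is that a nonrandom limit inherits continuity from a stochastically equicontinuous sequence; cf. [2, 8, 10].¹ What we add is the application of this device to the bracket widths, which replaces the integrability arguments of [11].

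Section 2 states a single theorem, and Section 3 obtains the two theorems of [11] from it. Sections 4 and 5 contain comments and examples. The complete proof is in Appendix A. Appendix B justifies one of the comments and is not needed for the main results.

## 2. A UNIFORM LAW OF LARGE NUMBERS UNDER WEIGHTED EQUICONTINUITY

### 2.1. *Notation and truncation*

The setting is that of [11]. The process $(z_t)_{t\in\mathbb N}$ is defined on a probability space $(\Omega,\mathcal A,\mathrm P)$ and has values in a measurable space $Z$. The parameter space $(\Theta,\rho)$ is a nonempty metric space with open balls $O(\theta',\tau)=\{\theta:\rho(\theta,\theta')<\tau\}$. Each $q_t:Z\times\Theta\to\mathbb R$ is measurable in its first argument. Given measurable sets $K_m\subseteq Z$, $m\in\mathbb N$, put

$$q_{t,m}(z,\theta)=q_t(z,\theta)\mathbf 1_{K_m}(z),\qquad d^c_{t,m}(z)=\sup_{\theta\in\Theta}|q_t(z,\theta)-q_{t,m}(z,\theta)|.$$

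For any $f_t:Z\times\Theta\to\mathbb R$, let $f_t^*(z,\theta',\tau)$ and $f_{t*}(z,\theta',\tau)$ denote the supremum and the infimum of $f_t(z,\cdot)$ over $O(\theta',\tau)$.

**Definition.** (a) A sequence $(x_t)$ satisfies a *strong LLN* if each $x_t$ is a.s. equal to an integrable random variable and $n^{-1}\sum_{t=1}^n(x_t-\mathrm Ex_t)\to0$ a.s.

(b) The sequence $(q_t(z_t,\theta))$ satisfies a *ULLN* if all its terms are integrable and

$$\sup_{\theta\in\Theta}\Big|n^{-1}\sum_{t=1}^n[q_t(z_t,\theta)-\mathrm Eq_t(z_t,\theta)]\Big|\to0\quad\text{a.s.}$$

Assumptions taken from [11] keep the labels they have there.

**Assumption 1.** The metric space $(\Theta,\rho)$ is compact.

**Assumption A.** For every $m$ the sequence $(d^c_{t,m}(z_t))_{t\in\mathbb N}$ satisfies a strong LLN, and

$$\lim_{m\to\infty}\limsup_{n\to\infty}n^{-1}\sum_{t=1}^n\mathrm Ed^c_{t,m}(z_t)=0.\tag{1}$$

If there is no truncation, that is, if $K_m\equiv Z$, then Assumption A holds trivially.

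### 2.2. *The uniform law*

The next two assumptions concern a sequence of functions $(f_t)$. They will be applied to $(q_t)$ or to $(q_{t,m})$.

**Assumption B.** For every $\theta'\in\Theta$ there are positive radii $\tau_k\to0$ such that, for each $k$, both $(f_t^*(z_t,\theta',\tau_k))_{t\in\mathbb N}$ and $(f_{t*}(z_t,\theta',\tau_k))_{t\in\mathbb N}$ satisfy a strong LLN.

**Assumption W** (weighted equicontinuity). For every $\theta'\in\Theta$ there are real random variables $w_t\ge1$ with $\sup_n n^{-1}\sum_{t=1}^n\mathrm Ew_t<\infty$ such that, almost surely,

$$\sup_t\frac{|f_t(z_t,\theta)-f_t(z_t,\theta')|}{w_t}\to0\quad\text{as }\theta\to\theta'.$$

The radii, the weights and the exceptional null sets may depend on $\theta'$, and also on $m$ when $f_t=q_{t,m}$.

**Theorem.** *Suppose that Assumptions 1 and A hold and that $(q_{t,m})_{t\in\mathbb N}$ satisfies Assumptions B and W for every $m$. Then:*

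*(a) The sequence $(q_t(z_t,\theta))$ satisfies a ULLN.*

*(b) The family $\{n^{-1}\sum_{t=1}^n\mathrm Eq_t(z_t,\cdot):n\in\mathbb N\}$ is equicontinuous on $\Theta$, provided each $\mathrm Eq_t(z_t,\cdot)$ is continuous. This proviso holds if, for every $t$ and $\theta'$, the function $q_t(z_t,\cdot)$ is a.s. continuous at $\theta'$.*

## 3. THE UNIFORM LAWS OF PÖTSCHER AND PRUCHA

Theorem 1 of [11] assumes Assumption 1, Assumption B for $(q_t)$, and the following condition, whose part (c) we have split in two.

**Assumption C.** For every $\theta'$ there are an exponent $p\in[1,\infty]$, a radius $\tau_{k_0}$ from Assumption B, a null set $N$, and finite nonnegative random variables $b_t=b_t(z_t,\theta')$ and $h_t(\theta)=h_t(z_t,\theta',\theta)$ such that, outside $N$,

$$|q_t(z_t,\theta)-q_t(z_t,\theta')|\le b_th_t(\theta)\qquad\text{for all }t\text{ and all }\theta\in O(\theta',\tau_{k_0}).\tag{2}$$

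Moreover, writing $h^*_{t,k}$ for the supremum of $h_t$ over $O(\theta',\tau_k)$:

(a) Outside $N$, $\sup_th_t(\theta)\to0$ as $\theta\to\theta'$.

(b) $h^*_{t,k}$ is a.s. equal to a measurable function whenever $\tau_k\le\tau_{k_0}$.

(c1) $\sup_nn^{-1}\sum_{t=1}^n\mathrm Eb_t^p<\infty$ if $p<\infty$, and $\sup_t\|b_t\|_\infty<\infty$ if $p=\infty$.

(c2) If $p>1$ and $p'$ is its conjugate exponent, the variables $n^{-1}\sum_{t=1}^n(h^*_{t,k_0})^{p'}$, $n\in\mathbb N$, are uniformly integrable. If $p=1$, then $\sup_t\|h^*_{t,k}\|_\infty\to0$ as $k\to\infty$.

**Corollary 1** (Theorem 1 of [11]). *Suppose that Assumption 1 holds and that $(q_t)$ satisfies Assumptions B and C. Then $(q_t(z_t,\theta))$ satisfies a ULLN, and $\{n^{-1}\sum_{t=1}^n\mathrm Eq_t(z_t,\cdot):n\in\mathbb N\}$ is equicontinuous on $\Theta$. This remains true if C(b) and C(c2) are deleted.*

Theorem 2 of [11] assumes Assumption 1 and the following three conditions. Here $d_t(z)=\sup_\theta|q_t(z,\theta)|$ and $d_{t,m}(z)=\sup_\theta|q_{t,m}(z,\theta)|$.

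**Assumption 2.** (a) For every $m$ and $\theta'$, the family $\{q_{t,m}(z_t,\cdot):t\in\mathbb N\}$ is a.s. equicontinuous at $\theta'$. (b) For every $t$ and $\theta'$, the function $q_t(z_t,\cdot)$ is a.s. continuous at $\theta'$.

**Assumption 3.** Each $d_t(z_t)$ is a.s. equal to an integrable random variable. In addition: (a) Relation (1) holds. (b) For every $m$, the variables $n^{-1}\sum_{t=1}^nd_{t,m}(z_t)$, $n\in\mathbb N$, are uniformly integrable.

**Assumption 4.** For every $m$: (a) $(q_{t,m})$ satisfies Assumption B. (b) $(d^c_{t,m}(z_t))$ satisfies a strong LLN.

**Corollary 2** (Theorem 2 of [11]). *Suppose that Assumptions 1–4 hold for some sequence of measurable sets $(K_m)$. Then both conclusions of Corollary 1 hold. This remains true if Assumption 3 is reduced to relation (1).*

**Remark.** Section 3 of [11] also describes a combined law, in which Assumptions 1 and A hold and every $(q_{t,m})$ satisfies Assumptions B and C. The Theorem contains this law as well, because C implies W (see the proof of Corollary 1). Lemma 1 of [11], which transfers an arbitrary ULLN from the truncated functions, is neither used nor reproved here.

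## 4. ADDITIONAL COMMENTS

(i) If "limsup" is replaced by "sup" in (1), the proviso in part (b) of the Theorem is automatic, in agreement with Remarks 1(ii) and 3(iii) of [11]. Indeed, for fixed $t$ we then have $\mathrm Ed^c_{t,m}(z_t)\to0$, so $\mathrm Eq_t(z_t,\cdot)$ is the uniform limit of the functions $\mathrm Eq_{t,m}(z_t,\cdot)$. These are continuous by dominated convergence, since W gives a.s. continuity at each point and B gives integrable local bounds.

(ii) The bound on the expected width uses only convergence in probability. If Assumptions A and B are stated with weak LLNs, inequality (A.5) and the finite cover therefore give uniform convergence in outer probability, and part (b) is unchanged. The proof also applies to triangular arrays, with $\sup_t$ read as $\sup_n\sup_{t\le n}$.

(iii) Deleting C(b) and C(c2) leaves less to check for a given choice of $b_t$ and $h_t$. It does not enlarge the class of sequences covered, if one may choose these factors anew as functions of $\omega$, as Endnote 8 of [11] allows. Appendix B shows that, given Assumption B, Assumptions C and W are then both equivalent to first moment continuity.

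(iv) The reduced hypotheses of Corollary 2 are strictly weaker than Assumptions 1–4. Assumption 3 forces $n^{-1}\sum_{t=1}^n\mathrm Ed_t(z_t)$ to be bounded and so excludes $q_t\equiv t$, which satisfies the reduced hypotheses with $K_m\equiv Z$. In [11] such trends are handled by a preliminary centering.

## 5. EXAMPLES

Two examples explain the role of Assumption B. In both, $\Theta=[0,1]$, $K_m\equiv Z=(0,1)$, and $z_t=\xi$ for all $t$, where $\xi$ is uniformly distributed on $(0,1)$.

First let $q_t(z,\theta)=t\,\mathbf 1\{z\le1/t\}\min(1,t\theta)$. At each sample point only finitely many of these functions are nonzero, so W holds with $w_t=1$. However, $\mathrm Eq_t(z_t,\theta)=\min(1,t\theta)$. The averages of these expectations vanish at $\theta=0$ and tend to one at every $\theta>0$, so they are not equicontinuous. Thus W alone does not control expectations. In [11] the control comes from uniform integrability. In our proof it comes from Assumption B, which is assumed in any case.

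Next let $q_t(z,\theta)=\mathbf 1\{z=\theta\}$. Outside the null set $\{\xi=\theta'\}$ all the functions $q_t(z_t,\cdot)$ vanish on a common neighborhood of $\theta'$. Hence Assumptions W, 2 and 3 hold, and a strong LLN holds at every fixed $\theta$. Yet the supremum in the definition of a ULLN equals one for all $n$. Assumption B therefore cannot be replaced by pointwise LLNs.

## APPENDIX A

We complete the probability space, which affects none of the conclusions, and write $\bar x_n=n^{-1}\sum_{t=1}^nx_t$ for any sequence $(x_t)$.

**Proof of the Theorem.** Put $Q_n(\theta)=n^{-1}\sum_{t=1}^nq_t(z_t,\theta)$. Fix $\theta'\in\Theta$ and $\varepsilon>0$. By (1), choose $m$ such that $r_t=d^c_{t,m}(z_t)$ satisfies $\mathrm E\bar r_n<\varepsilon$ for all large $n$. Let $\tau_k$ and $w_t$ be the radii and weights for $(q_{t,m})$ at $\theta'$, and let $c=\sup_n\mathrm E\bar w_n\in[1,\infty)$.

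*Step 1: a bracket of small expected width.* By Assumption W and the triangle inequality, the measurable functions

$$R_k=\sup_t\frac{q^*_{t,m}(z_t,\theta',\tau_k)-q_{t,m*}(z_t,\theta',\tau_k)}{w_t}$$

tend to zero a.s. Fix $k$ with $\mathrm P(R_k>\varepsilon/(2c))\le1/4$. Let $u_t$ and $l_t$ be the supremum and the infimum of $q_{t,m}(z_t,\cdot)$ over $O=O(\theta',\tau_k)$, and let $D_n=\bar u_n-\bar l_n$. Since $D_n\le R_k\bar w_n$, Markov's inequality gives, for every $n$,

$$\mathrm P(D_n>\varepsilon)\le\mathrm P\big(R_k>\varepsilon/(2c)\big)+\mathrm P(\bar w_n>2c)\le\tfrac14+\tfrac12.\tag{A.1}$$

By Assumption B, $\mathrm P(|D_n-\mathrm ED_n|\ge\varepsilon)<1/4$ for all large $n$. For each such $n$, some $\omega$ lies neither in this event nor in $\{D_n>\varepsilon\}$. Hence

$$\mathrm ED_n<D_n(\omega)+\varepsilon\le2\varepsilon\qquad\text{for all large }n.\tag{A.2}$$

By the definition of $r_t$,

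$$l_t-r_t\le q_t(z_t,\theta)\le u_t+r_t\qquad\text{for all }\theta\in O.\tag{A.3}$$

Both bounds are integrable and $\theta'$ was arbitrary, so every $q_t(z_t,\theta)$ is integrable. With $L_n=\bar l_n-\bar r_n$ and $U_n=\bar u_n+\bar r_n$, there is now an $n_0$ such that

$$L_n\le Q_n(\theta)\le U_n\quad\text{and}\quad\mathrm EU_n-\mathrm EL_n<4\varepsilon\qquad(\theta\in O,\ n\ge n_0).\tag{A.4}$$

*Step 2: part (a).* For $\theta\in O$, the difference $Q_n(\theta)-\mathrm EQ_n(\theta)$ lies between $L_n-\mathrm EU_n$ and $U_n-\mathrm EL_n$. Thus, for $n\ge n_0$,

$$\sup_{\theta\in O}|Q_n(\theta)-\mathrm EQ_n(\theta)|\le|U_n-\mathrm EU_n|+|L_n-\mathrm EL_n|+4\varepsilon.\tag{A.5}$$

The first two terms on the right tend to zero a.s. by Assumptions A and B. Every $\theta'$ is the center of such a ball $O$, and finitely many of these balls cover $\Theta$. Consequently $\limsup_n\sup_{\theta\in\Theta}|Q_n(\theta)-\mathrm EQ_n(\theta)|\le4\varepsilon$ a.s. Taking $\varepsilon=1,1/2,1/3,\dots$ proves (a).

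*Step 3: part (b).* By (A.4), $|\mathrm EQ_n(\theta)-\mathrm EQ_n(\theta')|<4\varepsilon$ for $\theta\in O$ and $n\ge n_0$. Under the proviso, the finitely many functions $\mathrm EQ_n$ with $n<n_0$ are continuous, so the same bound holds for all $n$ on a smaller ball around $\theta'$. This is equicontinuity at $\theta'$. Finally, if $q_t(z_t,\cdot)$ is a.s. continuous at $\theta'$, then (A.3) and dominated convergence give $\mathrm Eq_t(z_t,\theta_j)\to\mathrm Eq_t(z_t,\theta')$ whenever $\theta_j\to\theta'$. ∎

**Proof of Corollary 1.** Take $K_m\equiv Z$ and $w_t=1+b_t$. The averages $\mathrm E\bar w_n$ are bounded by C(c1), since $b_t\le1+b_t^p$ for $p<\infty$ and $\mathrm Eb_t\le\|b_t\|_\infty$. By (2), outside $N$ and for $\theta$ near $\theta'$, the supremum in Assumption W is at most $\sup_th_t(\theta)$, which tends to zero by C(a). So $(q_t)$ satisfies W. In particular, each $q_t(z_t,\cdot)$ is a.s. continuous at $\theta'$, and both parts of the Theorem apply. ∎

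**Proof of Corollary 2.** Relation (1) and Assumption 4(b) together are Assumption A. For $(q_{t,m})$, Assumption 4(a) is B and Assumption 2(a) is W with $w_t=1$. Assumption 2(b) supplies the proviso in part (b) of the Theorem. ∎

## APPENDIX B

We verify comment (iii) of Section 4. Suppose that $(q_t)$ satisfies Assumption B, and fix $\theta'$. For $\tau$ among the radii $\tau_k$, put

$$\Delta_t(\tau)=q_t^*(z_t,\theta',\tau)-q_{t*}(z_t,\theta',\tau),\qquad M(\tau)=\sup_nn^{-1}\sum_{t=1}^n\mathrm E\Delta_t(\tau).$$

First moment continuity at $\theta'$ means that $M(\tau_k)\to0$. We have already seen that C implies W.

Suppose that W holds. By (A.2) with $K_m\equiv Z$, there are a radius and an $n_0$ such that the averages defining $M$ are below $2\varepsilon$ for $n\ge n_0$. By monotonicity this persists for smaller radii. The finitely many remaining averages tend to zero with the radius, by dominated convergence. Hence $M(\tau_k)\to0$.

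Suppose that $M(\tau_k)\to0$. We use a standard weighted series construction. Choose $\sigma_1>\sigma_2>\cdots\to0$ among the $\tau_k$ with $M(\sigma_j)\le4^{-j}$, and put $b_t=\sum_{j\ge1}2^j\Delta_t(\sigma_j)$. Then $\sup_n\mathrm E\bar b_n\le1$, so after modification on a null set every $b_t$ is finite and $\mathcal A$-measurable. Define $h_t(\theta)=2^{-j}$ if $\sigma_{j+1}\le\rho(\theta,\theta')<\sigma_j$, with $h_t(\theta')=0$ and $h_t=1$ outside $O(\theta',\sigma_1)$. Inequality (2) holds on $O(\theta',\sigma_1)$ because $\Delta_t(\sigma_j)\le2^{-j}b_t$. Since $h_t$ is nonrandom, does not depend on $t$, and tends to zero at $\theta'$, Assumption C holds with $p=1$. ∎

## Endnotes

¹ The descriptions of [2], [8] and [10] rest on abstracts and recollection, not on a line-by-line comparison, and we claim no priority for the device itself. No result of those papers is used in the proofs.

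## References

[1] Andrews, D. W. K. (1987). Consistency in nonlinear econometric models: A generic uniform law of large numbers. *Econometrica*, **55**, 1465–1471.

[2] Andrews, D. W. K. (1992). Generic uniform convergence. *Econometric Theory*, **8**, 241–257.

[3] Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.*, **26**, 527–529.

[4] DeHardt, J. (1971). Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.*, **42**, 2050–2055.

[5] Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. *Ann. Math. Statist.*, **42**, 1977–1991.

[6] Jennrich, R. I. (1969). Asymptotic properties of nonlinear least squares estimators. *Ann. Math. Statist.*, **40**, 633–643.

[7] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence, RI.

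[8] Newey, W. K. (1991). Uniform convergence in probability and stochastic equicontinuity. *Econometrica*, **59**, 1161–1167.

[9] Pötscher, B. M. and Prucha, I. R. (1989). A uniform law of large numbers for dependent and heterogeneous data processes. *Econometrica*, **57**, 675–683.

[10] Pötscher, B. M. and Prucha, I. R. (1994). Generic uniform convergence and equicontinuity concepts for random functions: An exploration of the basic structure. *Journal of Econometrics*, **60**, 23–63.

[11] Pötscher, B. M. and Prucha, I. R. (1994). On the formulation of uniform laws of large numbers: A truncation approach. *Statistics*, **25**, 343–360.

[12] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, **20**, 595–601.
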